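# The Bayes Risk of Sequential Graph Signal Sampling with Estimated Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** A graph signal with unknown bandwidth can be sampled by alternating marginal likelihood estimation of a Gaussian prior with uncertainty sampling. In this paper, we ask whether the mean square error of this procedure decays like $1/t$ after $t$ samples when the signal really is drawn from the prior. We consider a fixed connected graph with at least three vertices, a Butterworth prior of order $n$, Gaussian noise, and unconstrained hyperparameters that globally maximize the marginal likelihood up to a vanishing tolerance. For every such graph and order, we determine the best and the worst decay exponent over all implementations. Both lie in $(1/2,1]$ and are given by zeros of Kummer's function, and they coincide under an explicit condition. For $n\le1/2$, some implementation has exponent $1$ on every graph. For each $n>1/2$, there are weighted four-vertex graphs on which every implementation has exponent arbitrarily close to $1/2$. On the three-vertex path with $n=2$, the exponent is about $0.500003$, whereas uniform random sampling has exponent $1$. Capping one parameter in the selection rule restores exponent $1$.

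**Keywords:** graph signal; uncertainty sampling; empirical Bayes; Bayes risk; square-root boundary

## 1. Introduction

Graph signal processing uses the edges of a network to describe how the values at its vertices are related [1]. When the signal model is known, it can guide the choice of vertices to observe, and both fundamental limits and guarantees for greedy selection are available [2,3].

When the model is not known, it has to be learned while sampling. Lin, Xu, Feng and Hu [4], building on [5], use a Gaussian prior shaped by a Butterworth filter. After each observation they estimate its hyperparameters by maximum marginal likelihood (MML), and they choose the next vertex by uncertainty sampling (US). They prove consistency when the estimates reach the MML values and obey a growth condition. In their simulations, the method beats random sampling and approaches an oracle that knows the hyperparameters.

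Both benchmarks have mean square error $t^{-1+o(1)}$ after $t$ samples. It is natural to ask whether the sequential method shares this rate, at least in the favorable case where the signal is drawn from the assumed prior.

Related work points in both directions. Adaptive designs on finite sets are asymptotically optimal under compactness and identifiability conditions [6]. Wang [7] recently proved that Bayesian optimization with upper confidence bounds has no regret under its own prior when covariance parameters are estimated over a compact set. On the other hand, plug-in rules can stop learning [8], and likelihood maximizers can escape to infinity on constant data [9]. The closest negative results are those of Locatelli [10] and Bull [11], who show that noiseless optimization with estimated parameters can fail to converge. As Bull notes, his counterexamples have probability zero under the prior. We know of no earlier result that determines the prior-averaged risk of US with estimated hyperparameters.

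In this paper, we determine the range of risk exponents for every graph. The loss comes from signals that nearly agree at two extreme vertices or, for some implementations, nearly vanish at one vertex. The likelihood then favors an almost constant signal, and US ignores the rest of the graph until the noise crosses a square-root boundary. The height of the boundary is a geometric constant of the graph.

We use three classical ideas: the martingale treatment of square-root boundaries [12,13], the simplex associated with a Laplacian [14,15], and the farthest-point iteration for enclosing balls [16] (see [17] for a graph version).

Section 2 gives the model, and Section 3 specifies the algorithm. Section 4 states the results, Section 5 evaluates them on examples, and Section 6 concludes. Proofs are in the appendices.

We write $e_l$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or operator norm. Positive constants $C$ may change from line to line. They may depend on the graph, the prior and the implementation, but not on time.

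## 2. System Model

### 2.1. Preliminaries

Fix a connected undirected graph with positive edge weights and $N\ge3$ vertices. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $v_k$. Fix $n>0$, put $M=L^{2n}$, and let $M^\dagger$ be the pseudo-inverse. The points

$$\xi_l=(M^\dagger)^{1/2}e_l=\sum_{k\ge2}\lambda_k^{-n}v_k(l)\,v_k,\qquad l=1,\dots,N,$$

are the vertices of a nondegenerate simplex in $\mathbf 1^\perp$.

### 2.2. Signal Prior and Observation Model

As in [4], the signal is $f\sim\mathcal N(0,(\alpha^*I+\gamma^*M)^{-1})$ with unknown $\alpha^*,\gamma^*>0$. At step $r$, a vertex $s_r$ is sampled and $y_r=f_{s_r}+w_r$ is observed. Vertices may be sampled repeatedly. The $w_r$ are independent centered Gaussians whose precision is unknown to the algorithm. By rescaling, we take the true precision to be $1$.

### 2.3. Problem Formulation

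Let $\mu_t$ be the estimate after $t$ steps. We seek the decay exponent of the Bayes risk

$$R_t=\mathbb E\|\mu_t-f\|^2 ,$$

where the expectation is over the signal, the noise and any randomization. We write $\mathbb P_f$ and $\mathbb E_f$ when the signal is fixed.

## 3. Algorithm

### 3.1. Hyperparameter and Signal Estimation

At step $r$, let $m_l$ be the number of samples of vertex $l$ and $\bar y_l$ their mean, with $\bar y_l=0$ if $m_l=0$. Put $D=\operatorname{diag}(m_l)$ and $S=\sum_{k\le r}(y_k-\bar y_{s_k})^2$. The step index is omitted when it is clear.

For hyperparameters $\alpha,\gamma$ and noise precision $\beta$, put $a=\alpha/\beta$, $c=\gamma/\beta$ and $A=aI+cM$. The posterior covariance is $\beta^{-1}(A+D)^{-1}$. The posterior mean $\mu=(A+D)^{-1}D\bar y$ attains

$$Q=\min_x\Big\{x^TAx+\sum_lm_l(\bar y_l-x_l)^2\Big\}.\tag{1}$$

Up to a constant, minus twice the log marginal likelihood is

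$$J(a,c,\beta)=-r\log\beta+\beta S+\log\det(I+A^{-1}D)+\beta Q.$$

Its infimum over $(0,\infty)^3$ is almost surely finite for $r>N$, but need not be attained. We therefore interpret MML as

$$J(a_r,c_r,\beta_r)\le\inf J+\epsilon_r\qquad(r\ge r_0),\tag{2}$$

for some deterministic $r_0>N$ and $\epsilon_r\to0$. We may assume $\epsilon_r\le1$. In [4], expectation maximization (EM) is the tool used for this optimization. We do not study EM runs that stop at an inferior local optimum.

**Lemma 1.** *(a) For all $a,c>0$, we have $\|\mu\|\le C\|\bar y\|$.*

*(b) Suppose that $r\to\infty$, $S/r\to1$ and $\|\bar y\|\le r$. However the vertices were chosen, a triple satisfying (2) has*

$$\beta_r\to1,\qquad \mu^TA\mu\le C,\qquad \sum_lm_l(\bar y_l-\mu_l)^2\le C\log r.$$

### 3.2. Sample Selection

US chooses

$$s_{r+1}\in\arg\max_l\,[(A+D)^{-1}]_{ll}.\tag{3}$$

To describe this rule geometrically, define

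$$U=r+Na,\qquad p_l=\frac{a+m_l}{U},\qquad\omega=\frac Uc,\qquad\bar\xi=\sum_lp_l\xi_l,$$

$$\Sigma=\sum_lp_l(\xi_l-\bar\xi)(\xi_l-\bar\xi)^T,\qquad\zeta=U^{-1/2}\sum_lm_l\bar y_l(\xi_l-\bar\xi).$$

**Lemma 2.** *(a) We have $[(A+D)^{-1}]_{ll}=1/U+\sigma_l/c$, where*

$$\sigma_l=(\xi_l-\bar\xi)^T(I+\omega\Sigma)^{-1}(\xi_l-\bar\xi).$$

*(b) A vertex $s$ selected by (3) satisfies $p_s\le1/2$ and $m_s\le\min_lm_l+c\|M\|$.*

*(c) For fixed data, $a$ and $\beta$,*

$$J=\mathrm{const}+G(\omega)-\beta\omega\,\zeta^T(I+\omega\Sigma)^{-1}\zeta,$$

*where $G(\omega)=\log\det(I+\omega\Sigma)-\log\det(I+a\omega M^\dagger/U)$ is nondecreasing.*

Both lemmas are proved in Appendix A.

### 3.3. Sequential Sampling and Estimation

An **implementation** is any measurable, possibly randomized, rule that chooses $s_1$, chooses a positive triple at each step from the past data subject to (2), and samples by (3). Implementations may differ in their early steps, in tie-breaking, and in their choice among nearly optimal triples.

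## 4. Asymptotic Analysis

Two constants of the graph govern the risk. For distinct $i,j,l$, let $T(i,j;l)$ be the product of the cotangents of the angles at $\xi_i$ and $\xi_j$ in the triangle $\xi_i\xi_j\xi_l$. It exceeds $1$ exactly when the angle at $\xi_l$ is obtuse. Define

$$T_2=\max\Big\{1,\ \max_{i\ne j}\ \min_{l\ne i,j}T(i,j;l)\Big\},\tag{4}$$

$$T_1=\sup_{\rho>0}\ \max_i\ \min_{l\ne i}\frac{K_{ii}^2-K_{il}^2}{K_{ii}K_{ll}-K_{il}^2},\qquad K=(I+\rho M)^{-1}.\tag{5}$$

For $0<\theta\le1$, consider Kummer's function

$$\phi_\theta(x)={}_1F_1\Big(-\theta;\frac12;\frac{x^2}2\Big)=1-\theta\sum_{k\ge1}\frac{(1-\theta)_{k-1}}{(1/2)_k\,k!}\Big(\frac{x^2}2\Big)^k,\tag{6}$$

where $(\cdot)_k$ is the rising factorial. It solves $\phi''-x\phi'+2\theta\phi=0$ and decreases from $1$ to $-\infty$ on $[0,\infty)$. Its positive zero is continuous in $\theta$ and, by Sturm comparison, strictly decreasing. The zero equals $1$ at $\theta=1$ and tends to infinity as $\theta\to0$. For $T\ge1$, we can thus define $\theta(T)\in(0,1]$ and $\chi(T)\in(1/2,1]$ by

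$$\phi_{\theta(T)}(\sqrt T)=0,\qquad\chi(T)=\min\{1,\tfrac12+\theta(T)\}.$$

Then $\chi(T)<1$ exactly when $T>T_c$, where $\theta(T_c)=1/2$ and $T_c\approx1.708$.

**Theorem 1.** *For every connected graph with $N\ge3$, every $n>0$ and every implementation,*

$$t^{-\chi(T_2)-o(1)}\ \le\ R_t\ \le\ t^{-\chi(\max\{T_1,T_2\})+o(1)}.$$

*Each of the two exponents is attained by some implementation.*

The formula has a simple reading. Two signal values agree within $t^{-1/2}$ with prior probability of order $t^{-1/2}$. If they belong to the maximizing pair in (4), US can keep sampling only this pair as long as the squared standardized difference of their sample means stays below $T_2$. This lasts until step $t$ with probability $t^{-\theta(T_2)+o(1)}$.

The constant $T_1$ plays the same role for a single vertex with value near zero. There the likelihood does not identify $c/a$, which is why the implementation can matter.

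**Corollary 1.** *If $T_2\ge T_1$, then every implementation has $R_t=t^{-\chi(T_2)+o(1)}$. This holds whenever $T_2\ge2N$.*

**Corollary 2.** *(a) If $n\le1/2$, then $T_2=1$ on every graph, so some implementation has $R_t=t^{-1+o(1)}$.*

*(b) If $n>1/2$, consider the four-vertex path with edge weights $1,w,1$. For small $w$, all implementations have the same exponent, and it tends to $1/2$ as $w\to0$.*

*(c) Fix a graph on which $\lambda_2<\lambda_3$ and $v_2$ has a unique largest entry and a unique smallest entry. For all large $n$, all implementations have the same exponent, and it is at most $\frac12+\exp\{-(\lambda_3/\lambda_2)^{2n}/C\}$, with $C$ independent of $n$.*

Thus the usual smoothness prior $n=1/2$ is exactly the largest order at which exponent $1$ is achievable on all graphs. For individual signals, the convergence can be much slower.

**Theorem 2.** *Suppose that $T_2>1$ is attained at $\{i,j\}$. Let $f$ have nonzero entries that are all distinct except that $f_i=f_j$. For every implementation and $0<\varepsilon<\operatorname{dist}(f,\mathbb R\mathbf 1)$,*

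$$\mathbb E_f\|\mu_t-f\|^2=t^{-\theta(T_2)+o(1)},\qquad\mathbb P_f(\|\mu_t-f\|>\varepsilon)=t^{-\theta(T_2)+o(1)}.$$

Neither MML nor US causes the loss by itself.

**Proposition 1.** *US with the true hyperparameters has $R_t\sim N^2/t$. The estimator defined by (2) has $R_t=O(t^{-1}\log^2t)$ under uniform random sampling. It has the same bound under US if $c_r$ is replaced by $\min\{c_r,r/(8N\|M\|)\}$ in (3) only.*

The upper bounds and Proposition 1 are proved in Appendix C, the lower bounds in Appendix D, attainment in Appendix E, and the corollaries in Appendix F.

## 5. Examples

### 5.1. The Three-Vertex Path

With unit weights, $\lambda_2=1$ and $\lambda_3=3$. The two ends span the base of an isosceles triangle with squared half-base $1/2$ and squared height $3^{1-2n}/2$. Hence $T_2=\max\{1,3^{2n-1}\}$.

A ratio in (5) exceeds $1$ only if $K_{ii}>K_{ll}$. The two ends share the largest diagonal entry of $K$, so $T_1=1$ and Corollary 1 applies. Evaluating the zero of (6) gives the following rounded values.

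| $n$ | $T_2$ | $\theta(T_2)$ | Exponent of $R_t$ |
|---|---|---|---|
| $1/2$ | $1$ | $1$ | $1$ |
| $1$ | $3$ | $0.209$ | $0.709$ |
| $3/2$ | $9$ | $0.012$ | $0.512$ |
| $2$ | $27$ | $2.7\times10^{-6}$ | $0.500003$ |

The exponent drops below $1$ at $n\approx0.744$. The synthetic experiments of [4] use $n=1$ and $n=2$. For $n=2$ and $f=(1,2,1)^T$, Theorem 2 gives a mean square error that tends to zero with exponent only $2.7\times10^{-6}$.

### 5.2. A Weakly Attached Vertex

Attach a vertex $i$ to a fixed connected graph on $N-1$ vertices by an edge of weight $w\to0$. With $\rho=w^{-n}$, the matrix $K$ tends to the projection onto signals that are constant on each of the two parts. Thus $K_{ii}\to1$, $K_{il}\to0$ and $K_{ll}\to1/(N-1)$, so $\liminf T_1\ge N-1>T_c$. For $n\le1/2$ and small $w$, the two exponents in Theorem 1 therefore differ.

## 6. Conclusions

We have determined the range of Bayes risk exponents of US with globally optimized marginal likelihood on a fixed graph. For every order $n>1/2$, there are graphs on which the method is polynomially worse than random sampling under its own prior. A cap in the selection rule removes the loss.

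The effect is asymptotic and is carried by rare runs. Appendix C also gives $\mathbb E\|\mu_t-f\|\le t^{-1/2+o(1)}$, so our results do not contradict the favorable average errors in [4]. We have not estimated the sample size at which the slow term begins to dominate.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Part (a) is an instance of the boundedness of weighted least squares [18], and we give a direct argument. Taking $x=\bar y$ in (1) gives $\mu^TA\mu\le(a+c\|M\|)\|\bar y\|^2$. This suffices if $a\ge c$. Otherwise it gives $\mu^TM\mu\le C\|\bar y\|^2$, which bounds the differences between entries of $\mu$. Summing the equations $(A+D)\mu=D\bar y$ gives $|\sum_lp_l\mu_l|\le\|\bar y\|$, and (a) follows.

For (b), compare with the triple $(r^{-2},r^{-2},r/S)$. It has $Q\le C$ and log-determinant at most $N\log(1+r^3)$. With $x=\beta_rS/r$, condition (2) yields

$$r(x-1-\log x)+\beta_rQ\le C\log r.$$

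Hence $\beta_r\to1$ and $Q\le C\log r$. Replacing $A$ by $A/2$ raises the log-determinant by at most $N\log2$ and lowers $Q$ by at least $\mu^TA\mu/2$. So (2) also gives $\beta_r\mu^TA\mu\le2N\log2+2$. ∎

**Proof of Lemma 2.** Every $x\in\mathbb R^N$ can be written uniquely as $x_l=x_0+\langle\xi_l-\bar\xi,\tilde x\rangle$ with $x_0\in\mathbb R$ and $\tilde x\in\mathbf 1^\perp$. These coordinates do not depend on $c$, and

$$x^T(A+D)x=Ux_0^2+c\,\tilde x^T(I+\omega\Sigma)\tilde x,\qquad\bar y^TDx=x_0\sum_lm_l\bar y_l+\sqrt U\langle\zeta,\tilde x\rangle.$$

Inverting the quadratic form gives (a). Completing the square gives $Q=\mathrm{const}-\omega\zeta^T(I+\omega\Sigma)^{-1}\zeta$. Up to factors independent of $c$, the determinants of $A+D$ and $A$ are $c^{N-1}\det(I+\omega\Sigma)$ and $c^{N-1}\det(I+aM^\dagger/c)$. This proves (c), since $\det(I+A^{-1}D)$ is nonincreasing in $c$.

For (b), apply the norm defined by $(I+\omega\Sigma)^{-1}$ to $p_s(\xi_s-\bar\xi)=-\sum_{l\ne s}p_l(\xi_l-\bar\xi)$. As $\sigma_s=\max_l\sigma_l>0$, we get $p_s\le1-p_s$. Finally, for every $l$,

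$$\frac1{a+m_l+cM_{ll}}\le[(A+D)^{-1}]_{ll}\le[(A+D)^{-1}]_{ss}\le\frac1{a+m_s}.\qquad∎$$

We record two consequences. If $a_k\le\bar a$ for $r_1\le k<r$, then the bound $p_s\le1/2$ gives, at step $r$,

$$\max_lm_l\le\max\{r_1,\ (r+N\bar a)/2+1\}.\tag{A1}$$

Also, since $\sum_lp_l(\xi_l-\bar\xi)=0$, for every real $b$ we have

$$\zeta=U^{-1/2}\sum_l\big[m_l(\bar y_l-b)-ab\big](\xi_l-\bar\xi).\tag{A2}$$

## Appendix B. Auxiliary Facts

**The noise.** Take independent standard Brownian motions $W_l$, independent of $f$. Let the noise at the $k$th visit to vertex $l$ be $w_{l,k}=W_l(k)-W_l(k-1)$. This does not change the law of the experiment. Let $\mathcal A_t$ be the event that, for all $l$, all real $0\le x\le x'\le t$ and all integers $m\le t$,

$$|W_l(x')-W_l(x)|\le\sqrt{1+x'-x}\,\log t,\qquad\Big|\sum_{k\le m}(w_{l,k}^2-1)\Big|\le\sqrt m\log^2t.$$

By Gaussian and chi-square tail bounds, the reflection principle and a union bound, $\mathbb P(\mathcal A_t^c)$ decays faster than every power of $t$.

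**Square-root boundaries.** For a standard Brownian motion $B$, Itô's formula shows that

$$Y(x)=x^\vartheta\phi_\vartheta\big(B(x)/\sqrt x\big)\tag{A3}$$

is a local martingale for $x>0$; compare [12,13]. If $0<\vartheta<\theta(T)$, then $0<\phi_\vartheta(\sqrt T)\le\phi_\vartheta\le1$ on $[-\sqrt T,\sqrt T]$. Optional stopping gives

$$\mathbb P\big(B(x)^2\le Tx\text{ for all }x\in[x_0,x_1]\big)\le C(x_0/x_1)^\vartheta.\tag{A4}$$

**A scalar likelihood.** Put $\psi_Z(\nu)=\log\nu+Z/\nu$ for $\nu\ge1$. Its derivative is $(\nu-Z)/\nu^2$. For $1<\tau<\tau'$ and $\kappa=(\tau'-\tau)^2/(2\tau'^2)$, it follows that

$$\begin{aligned}Z\le\tau,\ \nu\ge\tau'&\ \Longrightarrow\ \psi_Z(\nu)\ge\psi_Z(\tau)+\kappa,\\ Z\ge\tau',\ \nu\le\tau&\ \Longrightarrow\ \psi_Z(\nu)\ge\psi_Z(\tau')+\kappa.\end{aligned}\tag{A5}$$

**Designs concentrated on a pair.** Fix $i\ne j$, and put $d=(\xi_i-\xi_j)/2$ and $\xi^\circ=(\xi_i+\xi_j)/2$. For $l\ne i,j$, let $\pi_l$ be the component of $\xi_l-\xi^\circ$ along $d$, and let $h_l>0$ be the distance from $\xi_l$ to the line $\xi_i\xi_j$. Then

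$$T(i,j;l)=\frac{\|d\|^2-\pi_l^2}{h_l^2}=1-\frac{\langle\xi_i-\xi_l,\xi_j-\xi_l\rangle}{h_l^2}.\tag{A6}$$

**Lemma A1.** *Suppose that $p=(e_i+e_j)/2+O(\delta)$ and $\zeta=zd+O(\delta)$, where $\delta(1+z^2)\to0$, and that $\beta$ is bounded. Put $\nu=1+\omega\|d\|^2$. With $a$ and $\beta$ fixed, and uniformly for bounded $\omega$,*

$$J=\mathrm{const}+\psi_{\beta z^2}(\nu)+o(1),$$

$$\sigma_l-\max\{\sigma_i,\sigma_j\}=h_l^2\big(1-T(i,j;l)/\nu\big)+o(1)\qquad(l\ne i,j).$$

**Proof.** We have $a/U\le p_l=O(\delta)$ for $l\ne i,j$. Also $\bar\xi=\xi^\circ+O(\delta)$ and $\Sigma=dd^T+O(\delta)$. Substituting in Lemma 2, we find, up to $o(1)$, that $G=\log\nu$, that $\omega\zeta^T(I+\omega\Sigma)^{-1}\zeta=z^2(1-1/\nu)$, that $\sigma_i=\sigma_j=\|d\|^2/\nu$, and that $\sigma_l=h_l^2+\pi_l^2/\nu$. ∎

## Appendix C. Proof of the Upper Bounds

Put $T=\max\{T_1,T_2\}$. Fix $T<T'<T''<T'''$ and $0<\eta<1/10$.

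Call the numbers $|f_l|$ and $|f_l-f_{l'}|$, $l<l'$, the *gaps* of $f$. Let $\Delta_1$ be the smallest gap, and let $\Delta$ be the minimum of $1$ and the second smallest. Any two of the underlying linear forms are linearly independent, so they have a bounded joint density. Hence, for $0<x<1$ and $0<\vartheta<1/2$,

$$\mathbb P(\Delta\le x)\le Cx^2,\qquad\mathbb E\big[\Delta^{-2\vartheta};\,\Delta_1\le x\big]\le Cx.\tag{A7}$$

In Steps 1–4 we work on $\mathcal A_t$, with $t$ large, and assume

$$\|f\|\le\log t,\qquad\Delta\ge t^{-1/2+3\eta}.\tag{A8}$$

All estimates are uniform over such $f$. Put

$$g=t^{-1/2+\eta},\qquad\ell=\lceil t^\eta\Delta^{-2}\rceil,\qquad\delta=t^{-\eta/2}\log t.$$

For $t^\eta\le r\le t$, we have $S=r+O(\sqrt r\log^2t)$ and $m_l(\bar y_l-f_l)^2\le2\log^2t$. So Lemma 1(b) applies and gives

$$\sum_lm_l(\mu_l-f_l)^2\le C\log^2t.\tag{A9}$$

**Step 1: reduction to one small gap.** Suppose that $c_r\|M\|\le t/(8N)$ for all $r\in[t/2,t]$. Let $\underline m$ be the smallest count at step $t$. By Lemma 2(b), each vertex is selected at most $\underline m+t/(8N)+1$ times in this interval. Hence $\underline m\ge t/(4N)$, and (A9) gives

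$$\|\mu_t-f\|^2\le Ct^{-1}\log^2t.\tag{A10}$$

Otherwise, call the run *stalled*. At some step in $[t/2,t]$ we then have $\mu^TM\mu\le C/t$, so the entries of $\mu$ differ by $O(t^{-1/2})$. Let $i$ be the most sampled vertex at that step, and put $b=f_i$. By (A9), all entries of $\mu$ are $b+O(t^{-1/2}\log t)$. Using (A9) again, and the monotonicity of counts,

$$\sum_lm_l(f_l-b)^2\le C\log^2t\quad\text{at every step }r\le t/2.\tag{A11}$$

Suppose that every gap involving $i$ exceeds $g$. By (A11), the other vertices receive $o(t)$ samples by step $t/2$. For $r\in[t/4,t/2]$, (A9) gives $|\mu_i|\ge g/2$, so $a\le C/g^2=o(t)$ by Lemma 1(b). Thus $p_i>1/2$, and $i$ is never selected in this interval. This is a contradiction.

Consequently one gap involving $i$ is at most $g$, and all other gaps are at least $\Delta$. Put $\mathcal H=\{i,j\}$ if the small gap is $|f_i-f_j|$, and $\mathcal H=\{i\}$ if it is $|f_i|$. By (A11), up to step $t/2$,

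$$m_l=o(\ell),\qquad m_l(\bar y_l-b)=O(\sqrt\ell\log t)\qquad(l\notin\mathcal H).\tag{A12}$$

For $l\in\mathcal H$ we have $m_l(\bar y_l-b)=W_l(m_l)+O(rg)$.

Let $B(x)=W_i(x/2)-W_j(x/2)$ in the first case and $B=W_i$ in the second. Up to sign, this choice is determined by $f$, and given $f$ it is a standard Brownian motion. Consider a step

$$r\in[\ell t^\eta,\ 2t^{1-3\eta}],\tag{A13}$$

and put $z=B(r)/\sqrt r=O(\log t)$. At such steps, $\ell/r\le t^{-\eta}$ and $g\sqrt r\le2t^{-\eta/2}$. In Steps 2 and 3 we prove that

$$\beta_rz^2\ge T''\quad\Longrightarrow\quad s_{r+1}\notin\mathcal H.\tag{A14}$$

**Step 2: the case $\mathcal H=\{i,j\}$.** At every step between $\ell$ and $t/2$, one of $i,j$ has count at least $\ell/3$. Since $|b|\ge\Delta$ and $g=o(\Delta)$, (A9) gives $\|\mu\|\ge|b|/2$. Thus $ab^2\le C$, so $a\le\ell$ and $a|b|\le\sqrt\ell$.

By (A1) and (A12), both $m_i$ and $m_j$ equal $r/2+O(\ell)$. At the steps (A13), formula (A2) and the definition of $\mathcal A_t$ now give $p=(e_i+e_j)/2+O(\delta)$ and $\zeta=zd+O(\delta)$.

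If $\omega\ge4\|M\|$, then Lemma 2(b) shows that the selected vertex has count at most $o(\ell)+U/4<r/3$. It is therefore outside $\mathcal H$. If $\omega<4\|M\|$, then Lemma A1, (A5) and (2) force $\nu>T'$. Some $l\notin\mathcal H$ has $T(i,j;l)\le T_2<T'$, and its score exceeds both $\sigma_i$ and $\sigma_j$. This proves (A14), using only $T\ge T_2$.

**Step 3: the case $\mathcal H=\{i\}$.** Here $D/r=e_ie_i^T+O(\delta)$ and $D\bar y/\sqrt r=ze_i+O(\delta)$. Put $\tilde K=rA^{-1}$ and $\nu=1+\tilde K_{ii}$. We have

$$Q=\bar y^TD\bar y-(D\bar y)^T(A+D)^{-1}D\bar y,$$

$$r(A+D)^{-1}=\tilde K^{1/2}\big(I+\tilde K^{1/2}(D/r)\tilde K^{1/2}\big)^{-1}\tilde K^{1/2}.$$

Hence, with $\beta=\beta_r$ fixed and uniformly for bounded $\|\tilde K\|=r/a$,

$$J=\mathrm{const}+\psi_{\beta z^2}(\nu)+O(\delta\log^2t).\tag{A15}$$

Suppose that $\beta z^2\ge T''$ and $i$ is selected. Lemma 2(b) then forces $a>r/(2N)$ and $c\|M\|>r/2$, so (A15) applies to the chosen triple. It also applies to the multiple of $A$ that has $\nu=T''$, because $\|\tilde K\|\le N\tilde K_{ii}$. By (A5) and (2), $\nu>T'$. It follows that $a\le r/(T'-1)$, so $\omega$ and $a/c$ are bounded.

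Replace the counts by $re_i$. This preserves $U$ and $\omega$ and changes $p$ by $O(\delta)$, so it changes each score by $O(\delta)$. For the new counts, rank-one inversion gives

$$\sigma_l-\sigma_i=cV_l(1-\tau_l/\nu),\qquad V_l=(A^{-1})_{ll}-\frac{(A^{-1})_{il}^2}{(A^{-1})_{ii}},\tag{A16}$$

where $\tau_l$ is the ratio in (5) at $\rho=c/a$.

Conditioning a Gaussian on more coordinates reduces its variance, so $V_l\ge1/A_{ll}$ and $cV_l\ge1/C$. Some $l$ has $\tau_l\le T_1<T'$. For this $l$, (A16) is bounded below by a positive constant, which contradicts the selection of $i$. This proves (A14).

**Step 4: a stalled run stays inside the boundary.** Suppose that $B(x)^2>T'''x$ for some $x\in[\ell t^\eta,t^{1-3\eta}]$. Over $[x,x+\ell]$, the path changes by $O(\sqrt\ell\log t)=o(\sqrt x)$. So (A14) produces at least $\ell$ samples outside $\mathcal H$, contrary to (A12). By (A4), for $0<\vartheta<\theta(T''')$,

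$$\mathbb P_f(\mathcal A_t,\ \text{stalled})\le C\,1\{\Delta_1\le g\}\,\Delta^{-2\vartheta}\,t^{-(1-5\eta)\vartheta}.\tag{A17}$$

**Step 5: averaging.** By Lemma 1(a), the error is $O(\log t)$ on $\mathcal A_t\cap\{\|f\|\le\log t\}$. Its fourth moment grows at most polynomially. By Cauchy–Schwarz, the complement of this event contributes less than any power of $t$ to the risk. Combining (A7), (A10) and (A17), for $\vartheta<\min\{1/2,\theta(T''')\}$,

$$R_t\le C\log^2t\,\big(t^{-1+6\eta}+t^{-1/2-\vartheta+4\eta}\big).$$

Letting $\eta\downarrow0$, $T'''\downarrow T$ and $\vartheta\uparrow\min\{1/2,\theta(T)\}$ proves the upper bound in Theorem 1. The same decomposition gives $\mathbb E\|\mu_t-f\|\le t^{-1/2+o(1)}$.

For the signal in Theorem 2, $\Delta$ is a positive constant and Step 3 does not arise. We may take $T=T_2$, and (A10) and (A17) give both upper bounds. ∎

**Proof of Proposition 1.** With the true hyperparameters, Lemma 2(b) gives $m_l=t/N+O(1)$. So $R_t=\mathbb E\operatorname{tr}(A+D)^{-1}\sim N^2/t$.

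Under random sampling, all counts are at least $t/(4N)$ except with exponentially small probability. Under the capped rule, this holds for large $t$ by the counting argument in Step 1. Inequality (A9) at $r=t$ needs only $\mathcal A_t$ and $\|f\|\le\log t$, so (A10) follows in both cases. The exceptional events are handled as in Step 5. ∎

## Appendix D. Proof of the Lower Bounds

Under any sampling rule, the true posterior covariance is $(\alpha^*I+\gamma^*M+D)^{-1}$. Hence $R_t\ge1/(Ct)$, which settles the case $T_2=1$.

Suppose that $T_2>1$ is attained at $\mathcal H=\{i,j\}$. Fix $1<T'<T''<T'''<T_2$ and put $\vartheta=\theta(T')$.

**Lemma A2.** *Let $\mathcal K$ be a compact set of signals with $f_i=f_j\ne0$. For all large $t$, all $f\in\mathcal K$ and all $|q|\le t^{-1/2}$,*

$$\mathbb P_{f+q(e_i-e_j)}\big(\mu_t^TM\mu_t\le C/t\big)\ge t^{-\vartheta}/C.$$

**Proof.** Put $b=f_i$ and $\tilde f=f+q(e_i-e_j)$. Define $X_l(x)=W_l(x)+(\tilde f_l-b)x$, so that $m_l(\bar y_l-b)=X_l(m_l)$. Put $B(x)=X_i(x/2)-X_j(x/2)$. For a large integer $t_1$, fixed below, consider three conditions.

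- **(E1)** $|X_l(k)-X_l(k-1)-(-1)^k|\le1/t_1$ for all $l$ and $1\le k\le t_1$.
- **(E2)** $B(x)^2<T'x$ for all $x\in[2t_1,4t]$.
- **(E3)** For every integer $r\in[t_1,t]$, the paths $X_l(t_1+\cdot)-X_l(t_1)$, $l\in\mathcal H$, satisfy the inequalities defining $\mathcal A_r$.

We first show that these conditions imply $\omega_t\le C$. In Steps 1–3, all constants and all $o(1)$ terms as $r\to\infty$ are uniform in $t_1$, $t$ and $f\in\mathcal K$.

**Step 1: preliminary bounds.** Consider a step $r\le t$ at which each vertex outside $\mathcal H$ has count at most $t_1$. By (E1), $|X_l(m)|\le2$ for integers $m\le t_1$. Together with (E3), this gives $m_l(\bar y_l-b)^2\le C\log^2r$. The same two conditions give $S=r+O(\sqrt r\log^2r)$.

For large $r$, Lemma 1(b) shows that $\mu_l=b+o(1)$ at the most sampled vertex, and hence that $a_r\le C$. By (A1),

$$\max_lm_l\le r/2+C.\tag{A18}$$

In particular, $\operatorname{tr}\Sigma=\frac12\sum_{l,l'}p_lp_{l'}\|\xi_l-\xi_{l'}\|^2\ge1/C$.

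Next, for each $F$ there is an $\Omega$ such that, for large $r$,

$$\sum_lm_l(\bar y_l-b')^2\le F\ \text{ for some }|b'|\le|b|+1\quad\Longrightarrow\quad\omega_r\le\Omega.\tag{A19}$$

Indeed, taking $x=b'\mathbf 1$ in (1) gives $0\le Q\le C+F$ for $a=a_r$ and every $c$. On the other hand, $G(0)=0$, while $G(\omega)\ge G(\Omega)\ge\log(1+\Omega\operatorname{tr}\Sigma)-o(1)$ for $\omega\ge\Omega$. If $\Omega$ is large, such an $\omega$ violates (2) in comparison with $\omega\downarrow0$.

**Step 2: sampling concentrates on the pair.** Let $r\le t_1$. Then (A19) holds with $b'=b$ and $F=4N$, and (A2) gives $\zeta=O(r^{-1/2})$. Comparing with $\omega\downarrow0$ in Lemma 2(c), we get $\log(1+\omega_r\operatorname{tr}\Sigma)\le\epsilon_r+O(1/r)$. Hence $\omega_r=o(1)$ and $\sigma_l=\|\xi_l-\bar\xi\|^2+o(1)$. US is thus an approximate form of the farthest-point iteration of [16].

By (A6), $\|\xi_l-\xi^\circ\|<\|d\|$ for $l\notin\mathcal H$. Put $P_r=\sum_{k\le r}(\xi_{s_k}-\xi^\circ)$, so that $\bar\xi-\xi^\circ=P_r/r+O(1/r)$. One of $\xi_i,\xi_j$ has squared distance at least $\|d\|^2+\|\bar\xi-\xi^\circ\|^2$ from $\bar\xi$. The selected vertex $s$ therefore satisfies

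$$\|\xi_s-\xi^\circ\|^2-2\langle\xi_s-\xi^\circ,P_r/r\rangle\ge\|d\|^2-o(1).\tag{A20}$$

It follows that $\|P_{r+1}\|^2\le\|P_r\|^2+o(r)$, and so $P_r=o(r)$. Returning to (A20), we obtain $\|\xi_s-\xi^\circ\|^2\ge\|d\|^2-o(1)$. Thus there is an $r_2$, independent of $t_1$, such that $s_{r+1}\in\mathcal H$ for $r_2\le r\le t_1$. We take $t_1>r_2$.

**Step 3: sampling remains on the pair.** Let $t_1<r\le t$, and suppose inductively that no vertex outside $\mathcal H$ has been sampled after step $r_2$. By (A18), $m_i$ and $m_j$ equal $r/2+O(1)$. Put

$$z=\big(X_i(m_i)-X_j(m_j)\big)/\sqrt r.$$

By (E1) and (E3), $z=o(1)$ if $r<2t_1$, and $z=B(r)/\sqrt r+o(1)$ otherwise. For large $t_1$, (E2) therefore gives $\beta_rz^2\le T''$.

We have $\bar y_i-\bar y_j=(2z+o(1))/\sqrt r$. The vertices outside $\mathcal H$ have bounded counts and bounded means. So (A19) applies with $b'=\bar y_i$ and gives $\omega_r\le C$.

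By (A2), Lemma A1 applies with $\delta=r^{-1/2}$. Together with (A5) and (2), it gives $\nu<T'''$. Since $T(i,j;l)\ge T_2>T'''$ for all $l\notin\mathcal H$, it then gives $s_{r+1}\in\mathcal H$, provided $t_1$ is large. This completes the induction.

In particular, $c_t\ge t/C$, and Lemma 1(b) gives $\mu_t^TM\mu_t\le C/t$.

**Step 4: probability of the conditions.** For fixed $t_1$, the probability of (E1) is bounded below uniformly in $f$ and $q$. Condition on paths up to time $t_1$ that satisfy (E1), so that $|B(2t_1)|\le4$.

First let $q=0$. Then $B$ continues as a standard Brownian motion. Start (A3) at $x=2t_1$ and stop it when $B(x)^2=T'x$. The stopped martingale satisfies $0\le Y(x)\le x^\vartheta$ and vanishes after the exit. For large $t_1$, we also have $Y(2t_1)\ge2$.

The $r$th condition in (E3) depends only on $X_i,X_j$ up to time $2r$, which corresponds to $x=4r$. Applying the martingale property at these times gives

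$$\mathbb E\big[Y(4t);\ \text{(E2), (E3)}\big]\ge2-\sum_{r\ge t_1}(4r)^\vartheta\,\mathbb P(\mathcal A_r^c)\ge1$$

for large $t_1$. We now fix $t_1$. The conditional probability of (E2) and (E3) is at least $(4t)^{-\vartheta}$.

For general $q$, the paths $X_i,X_j$ have drifts $\pm q$. On $[t_1,2t]$, their Cameron–Martin density is

$$\exp\big\{q[B(4t)-B(2t_1)]-q^2(2t-t_1)\big\}.$$

On (E2), this is at least $\exp(-2\sqrt{T'}-6)$, which proves the lemma. ∎

On the event in Lemma A2, $\mu_t$ is within $O(t^{-1/2})$ of a constant signal. Taking $\mathcal K=\{f\}$ and $q=0$, and letting $T'\uparrow T_2$, proves the lower bounds in Theorem 2.

For Theorem 1, let $\mathcal K$ be a closed ball in the hyperplane $f_i=f_j$ that avoids the constant signals and the set $f_i=0$. The signals $f+q(e_i-e_j)$ with $f\in\mathcal K$ and $|q|\le t^{-1/2}$ have prior probability at least $t^{-1/2}/C$. Their distance from the constant signals is bounded below. Hence $R_t\ge t^{-1/2-\theta(T')}/C$. Let $T'\uparrow T_2$ and combine this with $R_t\ge1/(Ct)$. ∎

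## Appendix E. Attainment of Both Exponents

**The best implementation.** At each large step, use a triple with $c\le1$ and $J<\inf J+2/\log r$ if one exists. Otherwise use any triple with $J<\inf J+1/\log r$. Taking the first suitable rational triple in a fixed enumeration makes the rule measurable.

Consider the case $\mathcal H=\{i\}$ of Appendix C, and suppose that $i$ is selected at a step in (A13). By Lemma 2(b), $a>r/(2N)$ and $c>1$. So the chosen triple is within $1/\log r$ of the infimum, and (A15) applies to it.

The triples $(r/(\nu-1),c',\beta)$ reproduce the same $\nu$ in the limit $c'\downarrow0$. By (A15), for small $c'$ they increase $J$ by at most $O(\delta\log^2t)=o(1/\log r)$. The rule would then have chosen $c\le1$, which is a contradiction.

Thus $i$ is never selected during (A13), contrary to (A12). The case $\mathcal H=\{i\}$ cannot occur, and Appendix C applies with $T=T_2$. Hence $R_t=t^{-\chi(T_2)+o(1)}$.

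**The worst implementation.** Only $T_1>T_2$ needs consideration. Choose a vertex $i$, a number $T_0>1$ and a sequence $\rho_r$ such that the minima $\tau^{(r)}$ in (5) at $(i,\rho_r)$ satisfy $\tau^{(r)}\ge T_0$ and $\tau^{(r)}\to T_1$. Start at $s_1=i$. As long as only $i$ has been sampled, we have exactly

$$J=-r\log\beta+\beta S+\psi_{\beta z^2}(\nu),\qquad z=\sqrt r\,\bar y_i,\quad\nu=1+r(A^{-1})_{ii}.$$

Every $\nu>1$ can be realized with $c/a=\rho_r$, and we use this ratio. For $r<r_0$, take $\nu=(1+T_0)/2$ and $\beta=1$. For $r\ge r_0$, take $(\nu,\beta)$ within $1/r$ of optimal. By (A16), vertex $i$ is selected again whenever $\nu<\tau^{(r)}$. Once another vertex has been sampled, use any rule satisfying (2).

Fix $1<T'<T''<T'''<T_1$. Impose (E1) and (E3) on the single path $X_i(x)=W_i(x)+f_ix$, and replace (E2) by $X_i(x)^2<T'x$ on $[t_1,2t]$. Lemma 1(b) gives $\beta_r\to1$.

For $r\le t_1$, we have $z^2\le4/r$. So (A5) gives $\nu<T_0$ for $r_0\le r\le t_1$, if $r_0$ is a large constant independent of $T'$ and $t_1$. For $t_1<r\le t$ and large $t_1$, we have $\beta_rz^2\le T''$, and hence $\nu<T'''<\tau^{(r)}$. Thus only $i$ is sampled up to step $t$.

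Step 4 of Appendix D, applied to $B=X_i$ on $[t_1,2t]$, shows that these conditions have probability at least $t^{-\theta(T')}/C$ when $|f_i|\le t^{-1/2}$. The conditions, and the estimate when they hold, are functions of $(f_i,W_i)$. Given these variables, any other entry $f_l$ has a fixed positive variance. Hence $R_t\ge t^{-1/2-\theta(T')}/C$.

Letting $T'\uparrow T_1$, and using $R_t\ge1/(Ct)$ and Appendix C, gives $R_t=t^{-\chi(T_1)+o(1)}$. This completes the proof of Theorem 1. ∎

## Appendix F. Proofs of the Corollaries

**Proof of Corollary 1.** It remains to show that $T_1\le2N$. Fix $i$ and $\rho$, and let $\tau$ be the minimum in (5), which we may assume positive. Clearing denominators and summing over $l$ gives

$$\tau\big(K_{ii}\operatorname{tr}K-(K^2)_{ii}\big)\le NK_{ii}^2-(K^2)_{ii}.$$

Put $x=K_{ii}-1/N>0$. Since $\mathbf 1\mathbf 1^T/N\preceq K^2\preceq K$, we have $1/N\le(K^2)_{ii}\le K_{ii}$ and $\operatorname{tr}K-1\ge x$. The left side is therefore at least $\tau K_{ii}x$. The right side is at most $Nx(K_{ii}+1/N)\le2NK_{ii}x$. ∎

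**Proof of Corollary 2.** For $n<1/2$, the matrix $M$ is a positive multiple of $\int_0^\infty(I-e^{-xL})x^{-1-2n}\,dx$. Thus, for $n\le1/2$, it is the Laplacian of a connected weighted graph. The squared distances $\|\xi_i-\xi_j\|^2$ are the effective resistances of that graph, and these satisfy the triangle inequality [19]. No triangle $\xi_i\xi_j\xi_l$ is obtuse, which proves (a).

Next, suppose that $v_2(i)>v_2(l)>v_2(j)$ for all $l\ne i,j$, and put

$$\Gamma=\min_{l\ne i,j}\,(v_2(i)-v_2(l))(v_2(l)-v_2(j))>0.$$

Separating the $v_2$ coordinate gives $-\langle\xi_i-\xi_l,\xi_j-\xi_l\rangle\ge\Gamma\lambda_2^{-2n}-2\lambda_3^{-2n}$. Comparing $\xi_l$ with the point of the segment $\xi_i\xi_j$ that has the same $v_2$ coordinate gives $h_l^2\le2\lambda_3^{-2n}$. By (A6) and $T_2\ge1$,

$$T_2\ge\frac\Gamma2\Big(\frac{\lambda_3}{\lambda_2}\Big)^{2n}.\tag{A21}$$

For the path in (b), $\lambda_2=1+w-\sqrt{1+w^2}\sim w$ and $\lambda_3=2$. Also $v_2=(x,y,-y,-x)^T$ with $y=(1-\lambda_2)x$ and $x\to1/2$. So $\Gamma=x^2-y^2\sim w/2$, and $T_2\ge w^{1-2n}/C\to\infty$. Corollary 1 proves (b).

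Finally, $(1-\theta)_{k-1}\ge(1-\theta)(k-2)!$ and $(1/2)_k\le k!$ for $k\ge2$. At $\theta=\theta(T)$, formula (6) therefore gives

$$1\ge\theta(1-\theta)\sum_{k\ge2}\frac{(T/2)^k}{(k+2)!}.$$

Since $\theta(T)\to0$, we obtain $\theta(T)=O(T^2e^{-T/2})$. Together with (A21) and Corollary 1, this proves (c). ∎
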